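# Nearly Optimal Acceleration with Logarithmically Many Stored Gradients for Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many descent methods build their direction from a few unmodified gradients, whereas accelerated methods maintain a running combination of past gradients. For convex functions with a known Lipschitz constant of the gradient, we show that logarithmically many selected gradients can replace this combination, at an arbitrarily small loss in the exponent. For each $p\in(1,2)$ we give two methods. The first is a sufficient descent method that uses exact minimizations over convex sets of dimension at most the number of stored gradients. If the initial level set is bounded, it reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-1/p})$ iterations while storing $O(\log(1/\varepsilon))$ gradients. The second is nonmonotone and has fixed, possibly negative, step sizes. Its error after $N$ steps is $O(N^{-p})$, and each iterate is the starting point plus a combination of $O(\log N)$ gradients. For iterates of this form, we prove that the logarithm is necessary. The constants are large, and the results are asymptotic.

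## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is convex, has a minimizer $x^*$ with value $f^*$, and has an $L$-Lipschitz gradient. When $f$ is $\mu$-strongly convex, we put $\kappa=L/\mu$. The methods considered have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\ldots.\tag{2}$$

We write $g_k=\nabla f(x_k)$ and use the Euclidean norm. The directions have the sufficient descent property if, for a fixed $c>0$,

$$g_k^Td_k\le -c\|g_k\|^2.\tag{3}$$

In [2], Zhang et al. obtained (3) with a direction made of $g_k$ and $g_{k-1}$ alone. In [1], Qian and Cui introduced another such direction,

$$d_k=-g_k+\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}\,g_{k-1}-\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,(g_k-g_{k-1}).\tag{4}$$

They proved global convergence and reported better numerical results than for two conjugate gradient methods. Those methods carry information from all past gradients in $d_{k-1}$, while (4) has no such vector. This raises the question of how fast a method can be if its directions use only a few unmodified gradients.

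We say that (2) has *memory $s$* if there are index sets $S_k$, with $S_{-1}=\emptyset$, such that

$$d_k\in\operatorname{span}\{g_j:j\in S_k\},\qquad k\in S_k\subseteq S_{k-1}\cup\{k\},\qquad |S_k|\le s.\tag{5}$$

Thus a gradient may be kept or discarded, but it cannot be merged into a momentum vector. The direction (4) has $S_k=\{k-1,k\}$.

With unlimited memory, the optimal error after $N$ steps in high dimension has order $N^{-2}$, and the optimal dependence of the iteration count on $\kappa$ is $\sqrt\kappa$ [3]. For $s=1$, Altschuler and Parrilo [4] obtained the exponent $\log_2(1+\sqrt2)\approx1.2716$ in place of $2$. Jeong and Hong [5] proved that no predetermined real step sizes do better, and Divilkovskiy [6] reached $1.275$ with adaptive ones.

Recently, Kuruzov et al. [7] studied exact minimization over the span of the latest gradients and steps. They showed that such a window must have length of order $\sqrt\kappa$ to give acceleration. The accelerated subspace methods with logarithmic storage in [7, 8] keep sums of gradients, so they do not have small memory in the sense of (5).

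We show that a very small memory suffices if some old gradients are retained. For every $p\in(1,2)$, and with $L$ known, we prove the following.

1. Suppose that the initial level set is bounded and exact low-dimensional minimization is available. Then a monotone method satisfying (3) reaches $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-1/p})$ iterations with memory $O(\log(1/\varepsilon))$. On strongly convex functions it takes $O(\kappa^{1/p}\log(1/\varepsilon))$ iterations with memory $O(\log\kappa)$. If the memory may be any fixed positive power of $\kappa$, the optimal factor $\sqrt\kappa$ is attained (Theorem 7).
2. A nonmonotone method with predetermined real step sizes, which moves along one stored gradient per step, has error $O(N^{-p})$ and memory $O(\log N)$. Moreover, $x_k-x_0$ always lies in the span of the gradients currently stored (Theorem 11).
3. If every $x_k-x_0$ is a combination of at most $s$ gradients, then worst-case error $O(N^{-p})$ requires $s=\Omega(\log N)$, however the coefficients are chosen (Theorem 12).

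Both methods are recursive. Each level spends a number of gradients to find one point whose gradient can stand in for all of them at the level above.

Several ingredients come from earlier work. The first method uses Nemirovski's orthogonality argument (see [9]) and keeps inner iterations orthogonal to an outer search space, as in nested Krylov methods [10]. Its ball constraints are related to [11], and its shrinking radii follow the accumulative regularization of [12]. The second method nests inexact accelerated proximal iterations [13, 14], with errors treated in the spirit of [15]. Recursion was used to save memory in cutting-plane methods in [16].

Section 2 describes the descent method, and Section 3 proves its rate. Section 4 contains the method with fixed step sizes and the lower bound. Section 5 concludes.

## 2. New Algorithm

Let $U$ be a subspace and let $P$ be the orthogonal projector onto $U^\perp$. A *cylinder over $U$* is a set $Z=Q+U^\perp$, where $Q\subseteq U$ is nonempty, compact and convex. A point $x\in Z$ is *settled* if it minimizes $f$ on $Z\cap(x+U)$.

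To *search* a compact convex set containing the current iterate means to move to a minimizer of $f$ on that set and evaluate the gradient there. This counts as one iteration. If the current iterate is already a minimizer, nothing is done or counted.

For an integer $J\ge1$, and for $0\le j\le J$ and $\ell\ge0$, define

$$\nu_j=4^{18+2J-j},\qquad \beta_j=\frac{4^{j-J}}{32},\qquad B=4\nu_0=2^{38+4J},\qquad \omega_\ell=2L\left(\frac{2^{34}}{B^2}\right)^{\ell}.\tag{6}$$

The procedure below receives a subspace $U$ spanned by stored gradients, a cylinder $Z$ over $U$, and a radius $r>0$. It starts at the current iterate $z\in Z$. We say that a call at level $\ell$ is *correct* if it ends at a settled point $z^+$ with $\|P(z^+-z)\|\le r$ and

$$\|P\nabla f(z^+)\|\le\frac{4\,(f(z)-f(z^+))}{r}+\omega_\ell\, r.\tag{7}$$

**Procedure 1** ($D_\ell(U,Z,r)$).

*Level $\ell=0$.* Search $Z\cap(z+U)$. Let $y$ be the result and put $h=P\nabla f(y)$. If $h\ne0$, search

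$$\{x\in Z:\ P(x-y)=-\lambda h/\|h\|\ \text{ for some }\lambda\in[0,r]\}.$$

*Level $\ell\ge1$.* Carry out the following stage for $j=0,1,\ldots,J$.

*Step 1.* Put $\rho_j=64^{-j}r/2$ and $\tau_j=\beta_j\rho_j/(3\nu_j)$. Let $z_0$ be the current iterate, $V_1=\{0\}$, $q_0=0$ and $i=1$.

*Step 2.* Let $\Pi_i$ be the orthogonal projector onto $V_i$, and put

$$Z_i=\{x\in Z:\ \|q_{i-1}+\Pi_i(x-z_{i-1})\|\le\rho_j\}.$$

Call $D_{\ell-1}(U+V_i,Z_i,\tau_j)$ and denote its final point by $z_i$.

*Step 3.* Store $\nabla f(z_i)$ and set

$$q_i=q_{i-1}+\Pi_i(z_i-z_{i-1}),\qquad V_{i+1}=V_i+\operatorname{span}\{P\nabla f(z_i)\}.$$

*Step 4.* End the stage if $i=3\nu_j$, or if $j=J$ and (7) holds with $z^+=z_i$. In that case discard the gradients stored in this stage. Otherwise increase $i$ by one and return to Step 2.

The calls in Step 2 are well defined. Since $V_i\perp U$, the set $Z_i$ is a cylinder over $U+V_i$, and this subspace is spanned by stored gradients. By induction, every call keeps its iterates in its own cylinder. Hence $\|q_i\|\le\rho_j$ and $z_i\in Z_{i+1}$.

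The main algorithm uses one of two schedules of parameters, indexed by $t=1,2,\ldots$:

- **Schedule (a):** $J$ is fixed and $\ell=t$.
- **Schedule (b):** $\ell\ge1$ is fixed and $J=t$.

Let $\Omega_t$ and $N_t$ be the values of $\omega_\ell$ and $2B^\ell$ at index $t$.

**Algorithm 2.**

*Step 1.* Choose $x_0$, a tolerance $\varepsilon\ge0$ and a schedule. Put $t=1$ and $\sigma=\|g_0\|$. Stop as soon as any iterate has $\|g_k\|\le\varepsilon$.

*Step 2.* Call $D_\ell(\{0\},\mathbb R^n,\sigma/(4\Omega_t))$ with the parameters of index $t$.

*Step 3.* If the gradient at the final point has norm at most $\sigma/2$, halve $\sigma$. Otherwise increase $t$ by one. Return to Step 2.

The only vectors of length $n$ that persist between iterations are the current iterate and the stored gradients. The projectors and the running values of $q_{i-1}+\Pi_i(x-z_{i-1})$ can be represented by scalar coefficients, using the Gram matrix of those gradients.

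**Theorem 3.** *A call of $D_\ell(\{0\},\mathbb R^n,r)$ with $\ell\ge1$ makes at most $2B^\ell$ iterations and has memory at most $\ell B$. Every iteration can be written in the form (2) with $\alpha_k>0$ and*

$$g_k^Td_k=-\|g_k\|^2,\qquad g_{k+1}^Td_k\le0,\qquad f(x_{k+1})<f(x_k).\tag{8}$$

*If $f$ is $\mu$-strongly convex, then also $f(x_{k+1})\le f(x_k)-\frac\mu2\alpha_k^2\|d_k\|^2$.*

*Proof.* Level $0$ makes at most two iterations. Each higher level makes at most $3\sum_j\nu_j<B$ calls to the level below and holds at most $3\nu_0$ gradients. Together with the current gradient, at most $3\nu_0\ell+1\le\ell B$ gradients are held. Every step is made at level $0$ and lies in $U+\operatorname{span}\{g_k\}$, so (5) holds.

Put $v=x_{k+1}-x_k$. A counted search strictly decreases $f$, so convexity gives $g_k^Tv<0$. Take $\alpha_k=-g_k^Tv/\|g_k\|^2$ and $d_k=v/\alpha_k$. Since $x_{k+1}$ minimizes $f$ on a convex set containing $x_k$, we have $g_{k+1}^Tv\le0$. This proves (8). The last claim follows from $f(x_k)\ge f(x_{k+1})-g_{k+1}^Tv+\frac\mu2\|v\|^2$. □

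The equality in (8) fixes the scaling of $d_k$; we claim no bound on $\|d_k\|/\|g_k\|$. The last inequality of the theorem is the modified Armijo inequality used in [1], with parameter $\mu/2$.

## 3. Convergence Analysis

**Assumption 4.**

(i) The function $f$ is convex and its gradient is $L$-Lipschitz on $\mathbb R^n$.

(ii) The set $\{x:f(x)\le f(x_0)\}$ lies in the ball of radius $R$ about a minimizer $x^*$.

If $y$ is settled and $x\in Z$, then $y+(I-P)(x-y)$ belongs to $Z\cap(y+U)$. Therefore

$$\nabla f(y)^T(I-P)(x-y)\ge0,\tag{9}$$

and convexity gives

$$f(x)\ge f(y)+(P\nabla f(y))^T(x-y),\qquad x\in Z.\tag{10}$$

We first analyze one stage, omitting its index $j$.

**Lemma 5.** *Suppose that Assumption 4(i) holds and that all calls at level $\ell-1$ are correct. Then in every stage at level $\ell$,*

$$\|P(z_i-z_0)\|\le(1+\beta)\rho.\tag{11}$$

*If the stage makes all of its $M=3\nu$ calls, put*

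$$\gamma=\frac{f(z_0)-f(z_M)}{\rho},\qquad \eta=\frac1{\sqrt\nu}\left(\frac{12\gamma}{\beta}+\omega_{\ell-1}\tau\right).$$

*Then*

$$f(z_M)-f(x)\le\rho\eta+\frac{\gamma+\eta}{1-\beta}\,\|P(x-z_M)\|\qquad\text{for all }x\in Z,\tag{12}$$

*and some $i\in\{1,\ldots,M\}$ satisfies*

$$\|P\nabla f(z_i)\|\le\frac{1}{1-\beta}\left(\gamma+\frac{12\eta}{\beta}+\omega_{\ell-1}\tau\right).\tag{13}$$

*Proof.* Write

$$a_i=P\nabla f(z_i),\qquad h_i=a_i-\Pi_ia_i,\qquad e_i=(P-\Pi_i)(z_i-z_{i-1}),$$

and $\delta_i=f(z_{i-1})-f(z_i)\ge0$. The projector onto $(U+V_i)^\perp$ is $P-\Pi_i$. Correctness of the inner calls therefore gives

$$\|e_i\|\le\tau,\qquad \|h_i\|\le\frac{12\nu\delta_i}{\beta\rho}+\omega_{\ell-1}\tau.\tag{14}$$

By the definition of $q_i$,

$$P(z_i-z_0)=q_i+e_1+\cdots+e_i.\tag{15}$$

Since $M\tau=\beta\rho$, this proves (11).

For $k>i$, the vectors $a_i$ and $h_i$ lie in $V_k$, while $e_k$ and $h_k$ are orthogonal to $V_k$. Thus the $h_i$ are mutually orthogonal, and $a_i^Te_k=0$ for $k>i$.

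The point $z_i$ minimizes $f$ on $Z_i\cap(z_i+U+V_i)$. Variations along $U$ show that it is settled in $Z$, so (10) applies at $z_i$. Variations along $V_i$ show that $q_i$ minimizes $a_i^Tq$ over the ball of radius $\rho$ in $V_i$. Hence

$$a_i^Tq_i=-\rho\|\Pi_ia_i\|.\tag{16}$$

Put $e=e_1+\cdots+e_M$, so that $\|e\|\le\beta\rho$. From (10), (15) and (16),

$$\gamma\rho\ge f(z_0)-f(z_i)\ge a_i^T(z_0-z_i)=\rho\|\Pi_ia_i\|-a_i^Te.$$

For a nonempty index set $A$, let $a_A$ and $h_A$ be the averages of $a_i$ and $h_i$ over $A$. Averaging the last inequality gives $\|a_A-h_A\|\le\gamma+\beta\|a_A\|$. Consequently,

$$\|a_A\|\le\frac{\gamma+\|h_A\|}{1-\beta}.\tag{17}$$

Now let $A$ consist of the $\nu$ indices in $\{1,\ldots,2\nu\}$ with the smallest $\delta_i$. Each of them has $\delta_i\le\gamma\rho/\nu$. By (14) and orthogonality, $\|h_A\|\le\eta$. Also, (15), (16) and $\|q_M\|\le\rho$ give

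$$a_i^T(z_M-z_i)=a_i^T(q_M-q_i)\ge h_i^Tq_M.$$

Apply (10) at $z_i$, use $f(z_i)\ge f(z_{2\nu})$, and average over $A$. We obtain

$$f(x)\ge f(z_{2\nu})-\rho\eta+a_A^T(x-z_M),\qquad x\in Z.\tag{18}$$

Since $f(z_{2\nu})\ge f(z_M)$ and $a_A\in U^\perp$, inequalities (17) and (18) imply (12).

Taking $x=z_M$ in (18) gives $f(z_{2\nu})-f(z_M)\le\rho\eta$. So some $i>2\nu$ has $\delta_i\le\rho\eta/\nu$. For this $i$, (14) gives $\|h_i\|\le12\eta/\beta+\omega_{\ell-1}\tau$. Applying (17) to the set $\{i\}$ proves (13). □

**Lemma 6.** *Under Assumption 4(i), every call of Procedure 1 is correct.*

*Proof.* We use induction on the level.

*Case 1: $\ell=0$.* The final point is settled and $\|P(z^+-z)\|\le r$ by construction. If $h=0$, then (7) is immediate. Otherwise $y-rh/\|h\|$ belongs to the second search set, so

$$f(z^+)\le f(z)-r\|h\|+Lr^2/2.$$

Put $w=\nabla f(z^+)-\nabla f(y)$. Cocoercivity of the gradient, followed by (9) at both $y$ and $z^+$, gives

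$$\|w\|^2/L\le w^T(z^+-y)\le w^TP(z^+-y)\le r\|w\|.$$

Hence

$$\|P\nabla f(z^+)\|\le\|h\|+Lr\le\frac{f(z)-f(z^+)}{r}+\frac32Lr,$$

which implies (7).

*Case 2: $\ell\ge1$.* The final point is settled, as shown in the proof of Lemma 5. By (11),

$$\|P(z^+-z)\|\le\sum_j(1+\beta_j)\rho_j\le\frac{33}{32}\cdot\frac{64}{63}\cdot\frac r2<r.$$

It remains to show that the test (7) succeeds during stage $J$. Suppose that it never does. Then all stages are complete. Let $\gamma_j$ and $\eta_j$ be the quantities of Lemma 5 for stage $j$, and put

$$\xi=\frac{2^{13}\omega_{\ell-1}r}{6\nu_0^2}.$$

From (6) we have $\beta_j\sqrt{\nu_j}=2^{13+j}$ and $\omega_{\ell-1}\tau_j/\sqrt{\nu_j}=2^{-j}\xi$. Thus

$$\eta_j=2^{-j}\left(12\cdot2^{-13}\gamma_j+\xi\right).\tag{19}$$

For $j<J$, apply (12) to stage $j$ with $x$ equal to the final point of stage $j+1$. Using (11), $\rho_j=64\rho_{j+1}$ and $\beta_{j+1}=4\beta_j$, we get

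$$\begin{aligned}\gamma_{j+1}&\le64\eta_j+\frac{1+4\beta_j}{1-\beta_j}(\gamma_j+\eta_j)\le(1+6\beta_j)\gamma_j+66\eta_j\\&\le\left(1+6\beta_j+\frac{2^{-j}}{10}\right)\gamma_j+66\cdot2^{-j}\xi.\end{aligned}$$

Since $\sum_{j<J}(6\beta_j+2^{-j}/10)\le\frac1{16}+\frac15<\ln\frac43$, it follows that

$$\gamma_J\le\tfrac43(\gamma_0+132\xi).$$

In the last stage, $\beta_J=1/32$ and $\omega_{\ell-1}\tau_J=2^{18}\xi$. As $J\ge1$, (19) gives $12\eta_J/\beta_J\le\gamma_J/3+192\xi$. By (13), some point $z_i$ of that stage satisfies

$$\|P\nabla f(z_i)\|\le\tfrac{32}{31}\left(\tfrac43\gamma_J+192\xi+2^{18}\xi\right)\le2\gamma_0+2^{19}\xi.$$

This point comes after stage $0$, and $\rho_0=r/2$. Hence $2\gamma_0\le4(f(z)-f(z_i))/r$. Moreover,

$$2^{19}\xi\le\frac{2^{30}\omega_{\ell-1}r}{\nu_0^2}=\omega_\ell r.$$

So $z_i$ passes the test, which is a contradiction. □

**Theorem 7.** *Suppose that Assumption 4 holds, that all searches are exact, and that $0<\varepsilon<\|g_0\|$. Put $K=LR/\varepsilon$.*

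*(i) Let $p\in(1,2)$, and use schedule (a) with the least $J\ge1$ such that $34/(38+4J)\le2-p$. Then Algorithm 2 stops within $CK^{1/p}$ iterations and has memory at most $C\log(2K)$. If $f$ is $\mu$-strongly convex, it stops within*

$$C\kappa^{1/p}\log\frac{2\|g_0\|}{\varepsilon}\tag{20}$$

*iterations and has memory at most $C\log(2\kappa)$. The constant $C$ depends only on $p$.*

*(ii) With schedule (b), both iteration bounds hold with $p=2$. The memory is at most $CK^{1/(2\ell)}$, and at most $C\kappa^{1/(2\ell)}$ in the strongly convex case. Here $C$ depends only on $\ell$.*

*Proof.* Below, $C$ may change from line to line. In case (i), $2^{34}\le B^{2-p}$, so $\Omega_t\le2L(N_t/2)^{-p}$. In case (ii), $\Omega_t=2^{34\ell+1}L(N_t/2)^{-2}$. Thus in both cases $N_t$ is an increasing geometric sequence and

$$N_t^p\le CL/\Omega_t.\tag{21}$$

Whenever Step 2 begins, some iterate already generated has gradient norm at most $\sigma$. Hence $\sigma>\varepsilon$. By convexity and monotonicity, the decrease $\delta$ of $f$ during the call is at most $R\sigma$. In the strongly convex case it is also at most $\sigma^2/(2\mu)$.

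By Lemma 6, the final gradient of a completed call has norm at most

$$\frac{16\Omega_t\delta}{\sigma}+\frac\sigma4.$$

Say that the call fails if this norm exceeds $\sigma/2$. A failure implies $\Omega_t\delta>\sigma^2/64$. Therefore $\Omega_t>\sigma/(64R)$, and in the strongly convex case $\Omega_t>\mu/32$.

An index $t\ge2$ is used only after a failure at index $t-1$, when $\sigma$ was at least as large. For $t=1$ we have $\sigma\le\|g_0\|\le LR$. So (21) shows that every call satisfies

$$N_t\le C(LR/\sigma)^{1/p},\tag{22}$$

and also $N_t\le C\kappa^{1/p}$ in the strongly convex case.

By Theorem 3, a call makes at most $N_t$ iterations. Failed calls have distinct indices $t$, so their total cost is at most a constant times the largest $N_t$ used. The other calls, including the last one, have distinct values $\sigma=2^{-i}\|g_0\|>\varepsilon$. Summing the two bounds on $N_t$ over these values gives $CK^{1/p}$ and (20).

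Finally, the memory $\ell B$ equals $B\log_B(N_t/2)$ in case (i) and $\ell(N_t/2)^{1/\ell}$ in case (ii). The same bounds on $N_t$ give the claims about memory. □

**Remark 8.** Algorithm 2 uses neither $R$ nor $\mu$. The tolerance affects only the stopping time, and $f(x_k)-f^*\le R\|g_k\|$. Hence Theorem 7 and monotonicity give $f(x_k)-f^*\le CLR^2/k^p$ for every iterate with $k\ge1$.

## 4. Fixed Step Sizes and a Lower Bound

We now remove the searches, at the price of monotonicity. The method takes the form

$$x_{k+1}=x_k-\frac{c_k}{L}\,g_{\pi(k)},\qquad \pi(k)\le k,\tag{23}$$

where the real numbers $c_k$ and the indices $\pi(k)$ are fixed in advance.

For $H>0$, let $f_H(x)=\min_y\{f(y)+\|y-x\|^2/(2H)\}$ be the Moreau envelope, and put $f_0=f$. It is convex and differentiable, and $\nabla f_H(x)$ is the unique solution of

$$u=\nabla f(x-Hu).\tag{24}$$

Applying cocoercivity to (24) shows that $\nabla f_H$ is Lipschitz with constant $(H+1/L)^{-1}$.

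Fix an integer $b\ge2$ and put

$$m=\lceil\log_2(60b^5)\rceil,\qquad \nu=2bm,\qquad H_\ell=\frac{b^{2\ell}-1}{L},\qquad G_\ell=\nabla f_{H_\ell}.$$

The next procedure starts and ends at the current iterate $x$. It receives a stored gradient $u$, regarded as an estimate of $G_\ell(x)$, and returns another gradient of $f$.

**Procedure 9** ($F_\ell(u)$).

*Level $\ell=0$.* Return $\nabla f(x)$.

*Level $\ell\ge1$.* Put $T=H_\ell-H_{\ell-1}$ and $w_0=z_0=u$. For $i=0,\ldots,\nu$, carry out the following steps.

*Step 1.* Put $v_i=(bw_i+z_i)/(b+1)$ and move to $x-Tv_i$.

*Step 2.* Apply $F_{\ell-1}$ $m$ times, first to $u$ and then each time to the preceding output. Store the last output $u_i$ and move back to $x$.

*Step 3.* Put $w_{i+1}=v_i-(v_i-u_i)/b^2$ and $z_{i+1}=(1-1/b)z_i+u_i/b$.

Finally, return $u_\nu$ and discard $u_0,\ldots,u_{\nu-1}$.

The vectors $v_i,w_i,z_i$ are combinations of $u,u_0,\ldots,u_{i-1}$ with coefficients depending only on $b$ and $i$, and they are never stored. Each move in Steps 1 and 2 is made by at most $\nu+1$ steps of the form (23), one for each gradient in the combination.

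**Lemma 10.** *Under Assumption 4(i), the output $u^+$ of $F_\ell(u)$ satisfies*

$$\|u^+-G_\ell(x)\|\le\tfrac12\|u-G_\ell(x)\|.$$

*Proof.* The case $\ell=0$ is clear. Let $\ell\ge1$ and assume the claim at level $\ell-1$. The function

$$\Phi(v)=\tfrac12\|v\|^2+T^{-1}f_{H_{\ell-1}}(x-Tv)$$

is $1$-strongly convex, and its gradient $v-G_{\ell-1}(x-Tv)$ is $b^2$-Lipschitz. By (24), its minimizer is $u^*=G_\ell(x)$. Put

$$\varrho=\|u-u^*\|,\qquad e_i=u_i-G_{\ell-1}(x-Tv_i),\qquad E_i=\Phi(w_i)-\Phi(u^*)+\tfrac12\|z_i-u^*\|^2.$$

If $e_i=0$, Step 3 is a step of Nesterov's method [3], and $E_{i+1}\le(1-1/b)E_i$. To verify this, let $\theta=1/b$ and $a=\nabla\Phi(v_i)$. Use $\Phi(w_{i+1})\le\Phi(v_i)-\theta^2\|a\|^2/2$, expand the squared norm in $E_{i+1}$, and substitute $\theta(z_i-v_i)=v_i-w_i$. By convexity of the squared norm,

$$\begin{aligned}E_{i+1}\le{}&(1-\theta)\left[\Phi(v_i)+a^T(w_i-v_i)-\Phi(u^*)+\tfrac12\|z_i-u^*\|^2\right]\\&+\theta\left[\Phi(v_i)+a^T(u^*-v_i)+\tfrac12\|v_i-u^*\|^2-\Phi(u^*)\right].\end{aligned}$$

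The first bracket is at most $E_i$, and the second is nonpositive.

An error $e_i$ shifts $w_{i+1}$ by $e_i/b^2$ and $z_{i+1}$ by $e_i/b$. Since $\|\nabla\Phi\|^2\le2b^2(\Phi-\Phi(u^*))$, the function $\sqrt{\Phi-\Phi(u^*)}$ is $(b/\sqrt2)$-Lipschitz. The triangle inequality in $\mathbb R^2$ now gives

$$\sqrt{E_{i+1}}\le\left(1-\frac1{2b}\right)\sqrt{E_i}+\frac{\|e_i\|}{b}.\tag{25}$$

Since $\|v_i-u^*\|\le\sqrt{2E_i}$, we also have

$$\|G_{\ell-1}(x-Tv_i)-u^*\|\le2b^2\sqrt{E_i}.\tag{26}$$

Initially $\sqrt{E_0}\le b\varrho$. If $\sqrt{E_i}\le b\varrho$, then (26) and the claim at level $\ell-1$ give

$$\|e_i\|\le2^{-m}(\varrho+2b^3\varrho)\le\frac{\varrho}{20b^2},$$

and (25) gives $\sqrt{E_{i+1}}\le b\varrho$. Thus these bounds hold for all $i$. Iterating (25), we obtain

$$\sqrt{E_\nu}\le b\varrho\exp(-m)+\frac{\varrho}{10b^2}\le\frac{\varrho}{8b^2}.$$

By (26), $\|u_\nu-u^*\|\le\varrho/4+\varrho/(20b^2)\le\varrho/2$. □

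**Theorem 11.** *For every $p\in(1,2)$ there is a constant $C$ with the following property. For each $N\ge2$ there are real numbers $c_k$ and indices $\pi(k)$, depending only on $p$ and $N$, such that (23) satisfies*

$$f(x_N)-f^*\le\frac{CL\|x_0-x^*\|^2}{N^p}\tag{27}$$

*for every convex $f$ with $L$-Lipschitz gradient and a minimizer $x^*$. The method has memory at most $C\log N$, and $x_k-x_0$ always lies in the span of the gradients currently stored.*

*Proof.* Fix $\ell\ge1$. Starting with $g_0$, apply $F_\ell$ at $x_0$ successively $\ell m$ times. Let $u$ be the last output, keep it, and move to $x^+=x_0-H_\ell u$.

Put $R_0=\|x_0-x^*\|$, $u^*=G_\ell(x_0)$ and $y=x_0-H_\ell u^*$. The point $y$ attains the minimum defining $f_{H_\ell}(x_0)$, so $f(y)-f^*\le R_0^2/(2H_\ell)$.

Monotonicity of the gradient and (24) give $(g_0-u^*)^Tu^*\ge0$. Hence $\|g_0-u^*\|\le\|g_0\|\le LR_0$, and Lemma 10 yields

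$$\|x^+-y\|\le H_\ell\,2^{-\ell m}LR_0\le b^{-3\ell}R_0.$$

Because $\sqrt{f-f^*}$ is $\sqrt{L/2}$-Lipschitz,

$$f(x^+)-f^*\le2(f(y)-f^*)+L\|x^+-y\|^2\le2LR_0^2\,b^{-2\ell}.\tag{28}$$

Let $M_\ell$ be the number of steps made by $F_\ell$, and put $\Lambda=m(\nu+1)$. Then $M_0=0$ and $M_\ell\le\Lambda M_{\ell-1}+2(\nu+1)^2$. The total number of steps is therefore

$$\ell mM_\ell+1\le C_b(2\Lambda)^\ell,$$

where $C_b$ depends only on $b$. Since $\Lambda=O(b\log^2b)$, we can fix $b$ so that $(2\Lambda)^p\le b^2$.

Choose the largest $\ell\ge1$ with $C_b(2\Lambda)^\ell\le N$, and add zero steps to reach $N$. Then $N^p\le Cb^{2\ell}$, so (28) proves (27). If there is no such $\ell$, then $N$ is bounded in terms of $p$, and zero steps suffice because $f(x_0)-f^*\le LR_0^2/2$.

Each active level holds its input and at most $\nu+1$ outputs. The memory is thus at most $(\nu+2)\ell+1\le C\log N$. At any time, $x_k-x_0$ is the sum of the complete or partial displacements of the active levels, or is the final displacement $-H_\ell u$. Each of these is a combination of gradients still stored. □

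For $\pi(k)=k$, the bound (27) is impossible when $p>\log_2(1+\sqrt2)$ [5]. Allowing the gradients to be delayed therefore raises the supremum of attainable exponents to $2$.

The next theorem shows that the iterates of Theorem 11 are as sparse as possible, up to a constant factor. It allows the coefficients to be chosen with full knowledge of $f$.

**Theorem 12.** *For all positive integers $N$ and $s$, there is a convex function $f$ on $\mathbb R^n$, $n=2^{s+2}N$, with $1$-Lipschitz gradient and a unique minimizer $x^*\ne0$, which has the following property. If $x_0=0$ and each of $x_1,\ldots,x_N$ is a linear combination of at most $s$ earlier gradients, then*

$$f(x_N)-f^*\ge\frac{\|x_0-x^*\|^2}{4^{s+4}N}.\tag{29}$$

*In particular, for such sequences (27) requires $s\ge\frac{p-1}{2}\log_2N-O(1)$.*

*Proof.* Let $\phi(t)=t^2/2$ for $|t|\le1$ and $\phi(t)=|t|-1/2$ otherwise. Define

$$f(x)=\sum_{i=1}^n\phi(x^{(i)}-2i).$$

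Then $f^*=0$ and $\|x^*\|^2\le4n^3$.

Write $x_k=\sum_{j<k}c_{kj}g_j$ with at most $s$ nonzero coefficients. Let $X_k$ be the set of all numbers $\sum_j\pm c_{kj}$, with $X_0=\{0\}$. It has at most $2^s$ elements.

Call a coordinate $i$ *touched* if $|x_k^{(i)}-2i|<1$ for some $k<N$. At the first such $k$, all earlier gradients have $i$th entry $\pm1$, so $x_k^{(i)}\in X_k$. A real number is at distance less than $1$ from at most one even integer. Hence at most $2^sN=n/4$ coordinates are touched.

Every untouched coordinate has $x_N^{(i)}\in X_N$. A real number is at distance less than $N$ from at most $N$ even integers. So at most $n/4$ untouched coordinates satisfy $|x_N^{(i)}-2i|<N$.

At least $n/2$ coordinates remain, and each contributes at least $N/2$ to $f(x_N)$. Therefore

$$\frac{f(x_N)-f^*}{\|x_0-x^*\|^2}\ge\frac{nN/4}{4n^3}=\frac1{4^{s+4}N}.\qquad\square$$

## 5. Conclusions

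For smooth convex functions, every convergence exponent below $2$ can be reached with logarithmically many unmodified gradients and no momentum vector. This holds for a sufficient descent method with exact low-dimensional searches, and for a nonmonotone method with fixed step sizes. When each iterate must be expressible through the starting point and the stored gradients, logarithmic memory is also necessary for any exponent above $1$.

The constants in our constructions are very large; in particular, $B\ge2^{42}$ in (6). We therefore make no claim of practical efficiency. Also, Theorem 12 does not cover the whole class (5), in which the iterate may retain the effect of discarded gradients. We have not determined whether sublogarithmic memory can suffice in that larger class.
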